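\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}

\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1.}\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal Selling under Approximate Incentive Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a seller with one item and a buyer who reports truthfully as long as no
misreport gains him more than $\eps$. For $\eps=0$ a posted price is optimal.
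Balseiro, Besbes and Castro asked what is optimal for $\eps>0$. For a family of
distributions they determined the order of the extra revenue as $\eps\to0$, up to a
logarithmic factor that they conjectured could be removed.

We solve the problem by treating an approximately truthful mechanism as a truthful
one followed by a relabeling of types. For every bounded value distribution and every
$\eps>0$, the optimal revenue is the value of a one-dimensional minimization, defined
by a scalar equation with constant delay. For every atomless distribution on an
interval, regular or not, we construct the optimal mechanism and prove that it is
unique. We then prove the conjecture and find the leading constant of the extra
revenue. For uniform values the extra revenue is $(3+o(1))(\pi\eps/16)^{2/3}$. If the
density is bounded and the revenue curve peaks at a kink, it is
$\Theta(\eps\log(1/\eps))$.
\end{abstract}

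\section{Introduction}

Many mechanisms are only approximately truthful. This happens when a mechanism is
learned from samples \citep{BBHM,GW} or represented by a neural network \citep{DFNPR}.
It can also be a design choice, since participants rarely search for very small gains.
The standard model is \emph{$\eps$-incentive compatibility} ($\eps$-IC), under which no
type gains more than $\eps$ by misreporting.

A large literature converts $\eps$-IC mechanisms into exactly truthful ones. Much less
is known about the best $\eps$-IC mechanism, even with one item and one buyer. At
$\eps=0$ the answer is a posted price \citep{M,RZ}. For $\eps>0$, the allocation need
not be monotone, it no longer determines the payments, and the binding constraints
link types that are some distance apart. Which types they link is part of the unknown.

\citet{BBC} posed this problem and obtained the best results that we know of. Suppose
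that the revenue of a posted price falls off like the $\alpha$-th power of its distance
from the optimal price, with $\alpha>1$. Under some further conditions, they showed
that the relaxation is worth $\Omega(\eps^{\alpha/(2\alpha-1)})$ and
$O(\eps^{\alpha/(2\alpha-1)}\log(1/\eps))$. They conjectured that the logarithm can be
removed. This leaves two questions:
\begin{quote}
\emph{What is the revenue-optimal $\eps$-IC mechanism? And exactly how much more does
it earn than the best posted price?}
\end{quote}

\subsection{Our Contributions and Techniques}

We answer both questions. The first part of the paper gives an exact solution for every
$\eps>0$. The second part extracts sharp asymptotics from it.

\subsection*{The Seller--Buyer Model (Section~\ref{sec:prelim})}

We use the model of \citet{BBC}. The buyer has a bounded private value. The seller
maximizes expected revenue subject to $\eps$-IC and exact individual rationality. We
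write $P(q)$ for the value at upper quantile $q$, and $R^*$ for the revenue of the best
posted price.

\subsection*{Result I: The Optimal Mechanism (Section~\ref{sec:structure})}

\xhdr{The optimal revenue}
For a number $L>R^*$, consider the equation
\[
q(s)=\int_{(s-L)^+}^{s}\frac{\dd\sigma}{P(q(\sigma))}.
\]
Its solution climbs from $0$ to $1$ in finite time $S$, and so visits the types from
highest to lowest. We call it the \emph{ladder} with step $L$. It does not depend on
$\eps$. Theorem~\ref{thm:value} states that the optimal revenue is
\[
\inf_{L>R^*}\Big\{L+\eps\int_0^{(S-L)^+}\frac{\dd s}{P(q(s))}\Big\}.
\]

\xhdr{The structure of the optimal mechanism}
For atomless distributions on an interval, Theorem~\ref{thm:structure} identifies the
unique optimal mechanism. The binding incentive constraints link the type visited at
time $s$ to the type visited at time $s+L$. The types in the first step receive the item
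surely, and the types in the last step have zero utility. No type is excluded, and no
ironing is needed.

\xhdr{Two-step framework and primal-dual analysis}
Our approach comes from the work of \citet{FT} on persuasive calibration. They write
an approximately calibrated predictor as a perfectly calibrated one followed by a
post-processing step that spends the error budget. They then use duality to find the
structure of that step. They mention the $\eps$-IC selling problem only by way of
contrast, as a problem without a simple characterization.

We apply their decomposition to incentives. We start from a truthful mechanism, and
give each type the option meant for a higher type, at a rebate of $\eps$. For a given
relabeling, spending the whole budget determines the truthful mechanism. The
difficulty is to choose the relabeling. Our main finding is that the optimal one is a
translation by $L$ in the time variable of the ladder.

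Two ingredients are due to \citet{BBC}. They bound revenue by keeping only the
incentive constraints along a best-response path, and they recover an allocation from
such a path through a delay differential equation. They use guessed paths. The ladder
gives the path for which the upper and lower bounds coincide.

\subsection*{Result II: The Sharp Revenue Gain (Section~\ref{sec:gain})}

The ladder slows down where the revenue curve $R(q)=qP(q)$ is close to $L$. A bound on
its speed shows that, for every distribution, the gain over $R^*$ is at most
\[
\inf_{\lambda>0}\Big\{\lambda+\eps\int_0^1\frac{R(q)}{\lambda+R^*-R(q)}\dd q\Big\}.
\]
This proves the conjecture of \citet{BBC}. When the revenue curve has a unique smooth
peak, the same expression with $\eps/2$ in place of $\eps$ is asymptotically exact
(Theorem~\ref{thm:gain}). This gives the leading constant for every $\alpha>1$
(Corollary~\ref{cor:power}).

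\subsection{Discussions}

\xhdr{The ladder as a market segmentation}
Suppose $S\ge L$, fix $s\in[0,L)$, and consider the values $v_k=P(q(s+kL))$. Put mass
$1/v_0$ on $v_0$ and mass $1/v_k-1/v_{k-1}$ on $v_k$. In this finite market every
price $v_k$ earns one unit of revenue. The ladder equation says that these markets add
up, over $s\in[0,L)$, to the value distribution. Splitting a market into equal-revenue
segments is the device of \citet{BBM}. Our upper bound amounts to telling the seller
the segment. For the right $L$, this information is worth nothing to her.

\xhdr{Kinks}
The exponent $\alpha/(2\alpha-1)$ tends to one as $\alpha\downarrow1$, which suggests a
linear gain at a kink. In fact the gain is $\Omega(\eps\log(1/\eps))$ for every bounded
density, and a kink attains this rate (Corollary~\ref{cor:kink}).

\subsection{Open Questions and Future Directions}

\xhdr{Several buyers}
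With competition, the shadow price of allocating to a buyer varies with his type. We do
not know whether the optimal auction has a comparable exact description.

\xhdr{Several items}
The two-step construction applies to multi-dimensional types. The ladder, however, uses
the order on values, and we do not know what should replace it.

\subsection{Additional Related Work}

A price-discounting argument attributed to Nisan \citep[see][]{BBHM} bounds the gain by
$O(\sqrt\eps)$. \citet{DW}, \citet{RW} and \citet{COVZ} extend it to many buyers. These
results cover far more general environments than ours, but they do not identify the
optimum of a given instance. Our upper bound can be read as a dual flow in the sense of
\citet{CDW}. The uniqueness proof for the ladder uses a transversality idea from the
theory of discontinuous differential equations \citep{B}. Apart from the classical case
$\eps=0$, our proofs do not rely on any of these results.

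\section{Preliminaries}\label{sec:prelim}

\xhdr{Environment}
A seller (she) has one item. A buyer (he) has a value $V$ drawn from a bounded
distribution $F$. By scaling, the largest point of the support is $1$. A buyer with
value zero yields no revenue, so we may condition on $V>0$. Let $m=\E[V]$.

For $q\in(0,1]$ let $P(q)=\max\{v:\Pr[V\ge v]\ge q\}$, and let $P(0)=1$. The function
$P$ is nonincreasing, left-continuous, and positive on $[0,1)$. If $q$ is uniform, then
$P(q)$ has law $F$. We write
\[
Y(q)=1/P(q),\qquad R(q)=qP(q),\qquad R^*=\max_q R(q).
\]
The maximum exists because $R$ is upper semicontinuous.

\xhdr{Seller's problem}
A mechanism is a pair of Borel functions $x:[0,1]\to[0,1]$ and $t:[0,1]\to\mathbb R$,
giving the allocation probability and the payment.

\begin{definition}[Feasible mechanism]
A mechanism is \emph{$\eps$-feasible} if, for all $v,v'\in[0,1]$,
\begin{align}
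vx(v)-t(v)&\ge 0,\tag{IR}\label{eq:IR}\\
vx(v)-t(v)&\ge vx(v')-t(v')-\eps.\tag{IC$_\eps$}\label{eq:IC}
\end{align}
We write $\Rev(\eps)$ for the supremum of $\E[t(V)]$ over $\eps$-feasible mechanisms,
and $\Gain(\eps)=\Rev(\eps)-R^*$.
\end{definition}

These constraints force $t$ to be bounded. Imposing them only on the support of $F$
gives the same problem, since every other type can be given his favorite among $(0,0)$
and the closure of the menu. It is classical that $\Rev(0)=R^*$ \citep{M,RZ}.

\xhdr{Truthful mechanisms}
Let $X:[0,1]\to[0,1]$ be nondecreasing, and put
\begin{equation}\label{eq:truthful}
u(z)=\int_0^zX,\qquad T(z)=zX(z)-u(z).
\end{equation}
Since $u$ is convex, $zX(z')-T(z')\le u(z)$ for all $z,z'$. Thus $(X,T)$ is truthful.

\section{Structural Characterization of the Optimal Mechanism}\label{sec:structure}

Section~\ref{sub:statements} states the results. Section~\ref{sub:twostep} develops the
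two-step construction and the matching upper bound. Section~\ref{sub:proofs} completes
the proofs.

\subsection{Structural Results}\label{sub:statements}

\begin{definition}[Ladder]
Fix $L>R^*$. A \emph{ladder with step $L$} is a continuous nondecreasing function
$q:[0,S]\to[0,1]$, with $q<1$ on $[0,S)$ and $q(S)=1$, such that
\begin{equation}\label{eq:ladder}
q(s)=\int_{(s-L)^+}^{s}Y(q(\sigma))\dd\sigma\qquad(0\le s\le S).
\end{equation}
We write $v(s)=P(q(s))$. We set $y(s)=1/v(s)$ on $[0,S)$ and $y(s)=0$ for $s<0$. The
\emph{cost} of the ladder is
\[
C(L)=\int_0^{(S-L)^+}y(s)\dd s=\int_0^Sy(s)\dd s-1 .
\]
\end{definition}

\begin{lemma}[Basic properties]\label{lem:ladder}
For every $L>R^*$ there is exactly one ladder. Moreover:
\begin{enumerate}
\item[(i)] It is absolutely continuous, and for almost every $s$,
\begin{equation}\label{eq:speed}
q'(s)=y(s)-y(s-L)\ \ge\ \frac{L-R(q(s))}{L}\,y(s)\ \ge\ 1-\frac{R^*}{L}.
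\end{equation}
\item[(ii)] For $s\le\min\{L,S\}$ we have $\int_0^{q(s)}P=s$. Hence $S>L$ if and only
if $L<m$.
\item[(iii)] Suppose that $F_j\to F$ weakly, $R^*(F_j)\to R^*$, and $L_j\to L$. Then
the corresponding ladders, extended by the value $1$, converge uniformly. Their lengths
and costs converge as well.
\end{enumerate}
\end{lemma}

\begin{theorem}[Optimal revenue]\label{thm:value}
For every distribution $F$ and every $\eps>0$,
\[
\Rev(\eps)=\inf_{L>R^*}\{L+\eps\,C(L)\}.
\]
\end{theorem}

We call $F$ \emph{diffuse} if it has no atoms and its support is an interval $[a,1]$.
In that case $R^*<m$, and $s\mapsto v(s)$ is a decreasing homeomorphism from $[0,S]$
onto $[a,1]$.

\begin{definition}[Ladder mechanism]\label{def:mech}
Let $F$ be diffuse and $L\in(R^*,m)$. Put $h=v(L)$ and $r=v(S-L)$. The
\emph{relabeling} $w:[a,h]\to[r,1]$ is defined by $w(v(s))=v(s-L)$, and $b$ denotes its
inverse. Let $\xi:[a,h]\to\mathbb R$ solve
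\begin{equation}\label{eq:xi}
\xi(z)=\frac1{r-a}+\int_a^z\frac{\xi(z')-\Xi(z')}{w(z')-z'}\dd z',
\qquad
\Xi(z)=\begin{cases}0,&z<r,\\ \xi(b(z)),&z\ge r.\end{cases}
\end{equation}
Put $D(L)=\xi(h)$ and $\eps=1/D(L)$. Let $X=\eps\,\Xi$, and define $u$ and $T$ by
\eqref{eq:truthful}. The \emph{ladder mechanism} is
\[
(x(z),t(z))=\begin{cases}
(0,\ 0),&z<a,\\
\big(X(w(z)),\ T(w(z))-\eps\big),&a\le z\le h,\\
\big(1,\ z-u(z)\big),&z>h.
\end{cases}
\]
\end{definition}

Proposition~\ref{prop:construct} shows that this is well defined. If $\eps\ge1-a$, the
seller extracts the full surplus $m$ by selling to every type in $[a,1]$ at his value.
The next theorem covers all other budgets.

\begin{theorem}[Structure of the optimal mechanism]\label{thm:structure}
Let $F$ be diffuse and $0<\eps<1-a$. Exactly one $L\in(R^*,m)$ satisfies $\eps D(L)=1$.
Its ladder mechanism is optimal and earns $L+\eps C(L)$. Every optimal mechanism agrees
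with it $F$-almost everywhere. It has the following properties.
\begin{enumerate}
\item[(1)] \emph{(Allocation Structure)} The allocation increases continuously and
strictly from $\eps/(r-a)$ to $1$ on $[a,h]$, and equals $1$ above $h$. The threshold
satisfies $\E[V\mathbf 1\{V\ge h\}]=L$.
\item[(2)] \emph{(Utility Structure)} Type $z$ has utility $u(z)$. This is zero on
$[a,r]$ and positive above $r$.
\item[(3)] \emph{(Incentive Structure)} Every type $z\ge r$ would gain exactly $\eps$
by reporting $b(z)$.
\end{enumerate}
\end{theorem}

\begin{example}[Uniform values]
Let $V$ be uniform on $[0,1]$. Fix $h\in(0,1/2]$, so that $L=(1-h^2)/2$. In the first
step, $v(s)=\sqrt{1-2s}$. In the second step, $v=v(s)$ and $w=v(s-L)$ satisfy
$\mathrm dv/\mathrm dw=w/v-1$. The ratio $\theta=v/w$ therefore falls from $h$ to $0$
while $w$ falls from $1$ to
\[
r=\exp\Big(-\int_0^h\frac{\theta\dd\theta}{1-\theta-\theta^2}\Big)>h .
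\]
So the ladder ends during its second step, with $C(L)=1-r$ and $D(L)=r/(1-h-h^2)$. For
$h=1/2$ we get $\eps\approx0.325$ and $\Rev(\eps)\approx0.450$, compared with
$R^*=0.25$.
\end{example}

\subsection{Two-Step Framework and Its Dual Certificate}\label{sub:twostep}

We first show that every ladder bounds the revenue of every mechanism.

\begin{proposition}[Optimality verification]\label{prop:upper}
For every $F$ and every $L>R^*$, each $\eps$-feasible mechanism earns at most
$L+\eps C(L)$. If $S>L$, equality holds exactly when the following hold for almost
every $s$:
\begin{enumerate}
\item[(a)] $x(v(s))=1$ if $s\le L$;
\item[(b)] \eqref{eq:IC} is tight for type $v(s)$ and report $v(s+L)$ if $s\le S-L$;
\item[(c)] \eqref{eq:IR} is tight for type $v(s)$ if $s\ge S-L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $x_s=x(v(s))$, $t_s=t(v(s))$ and $S_0=(S-L)^+$. Changing variables and using
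$q'(s)=y(s)-y(s-L)$,
\begin{align*}
\E[t(V)]=\int_0^St_s\,q'(s)\dd s
&=\int_0^{S_0}\frac{t_s-t_{s+L}}{v(s)}\dd s+\int_{S_0}^S\frac{t_s}{v(s)}\dd s\\
&\le\int_0^{S_0}\Big(x_s-x_{s+L}+\frac{\eps}{v(s)}\Big)\dd s+\int_{S_0}^Sx_s\dd s\\
&=\int_0^{\min\{L,S\}}x_s\dd s+\eps C(L)\ \le\ L+\eps C(L).
\end{align*}
The first inequality applies \eqref{eq:IC} to the first integral and \eqref{eq:IR} to
the second. The conditions for equality can be read off directly.
\end{proof}

We next check that relabeling the truthful mechanism $(X,T)$ attains this bound.

\begin{proposition}\label{prop:construct}
Let $F$ be diffuse, $L\in(R^*,m)$ and $\eps=1/D(L)$. The ladder mechanism is well
defined and $\eps$-feasible, and it earns $L+\eps C(L)$. It has properties (1)--(3) of
Theorem~\ref{thm:structure}. Its payment rule is nondecreasing, with values in $[0,1]$.
\end{proposition}

\begin{proof}
\emph{Step 1: the truthful mechanism.} The gap $w(z)-z$ is continuous and positive on
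$[a,h]$, so it is at least some $g>0$. On each successive interval of length $g$, the
function $\Xi$ is already known, and \eqref{eq:xi} is a linear ordinary differential
equation. Thus \eqref{eq:xi} has a unique continuous solution.

We claim that $\xi>\Xi$ on $[a,h]$. If not, then by right-continuity there is a first
point $z_0$ with $\xi(z_0)\le\Xi(z_0)$. But $\xi$ is positive and strictly increasing on
$[a,z_0]$, while $\Xi(z_0)$ is either zero or an earlier value of $\xi$. This is a
contradiction. So $\xi$ is positive and strictly increasing. It follows that $X$ is
nondecreasing with $X(1)=1$, and that $(X,T)$ is truthful. On $[a,h]$ we have
$x=\eps\xi$. Together with Lemma~\ref{lem:ladder}(ii), this gives property~(1).

\emph{Step 2: the relabeling spends exactly the budget.} In the mechanism $(X,T)$, type
$z\in[a,h]$ loses
\begin{equation}\label{eq:B}
B(z)=u(z)-u(w(z))+(w(z)-z)\,x(z)
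\end{equation}
by reporting $w(z)$. The function $w$ is continuous and monotone, and $u$ is $C^1$ on
$[r,1]$ with $u'(w(z))=x(z)$. The Stieltjes chain rule therefore applies. The terms in
$\mathrm dw$ cancel, leaving
\begin{equation}\label{eq:dB}
\mathrm dB=(w(z)-z)\dd x-(x(z)-X(z))\dd z,\qquad B(a)=(r-a)\,x(a).
\end{equation}
By \eqref{eq:xi}, $B\equiv\eps$. The rebate offsets this loss, so $zx(z)-t(z)=u(z)$ on
$[a,h]$. The same identity holds for the other types by definition. This gives
\eqref{eq:IR} and property~(2).

\emph{Step 3: incentives.} If type $z$ reports $z'\in[a,h]$, his utility is
\[
zX(w(z'))-T(w(z'))+\eps\ \le\ u(z)+\eps,
\]
with equality when $z=w(z')$. A report $z'>h$ is no better than the report $h$. Indeed,
both win the item surely, and $z'-u(z')\ge h-u(h)=t(h)$ because $X\le1$. A report below
$a$ gives utility zero. This proves \eqref{eq:IC} and property~(3).

Properties (1)--(3) imply conditions (a)--(c) of Proposition~\ref{prop:upper}, so the
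revenue is $L+\eps C(L)$. Finally, $T\circ w$ and $z-u(z)$ are nondecreasing,
$t(a)=ax(a)\ge0$, and $t\le1$ by \eqref{eq:IR}.
\end{proof}

For diffuse $F$, the two propositions together give
\begin{equation}\label{eq:subgrad}
C(L')\ge C(L)-D(L)(L'-L)\qquad\text{for all }L\in(R^*,m),\ L'>R^* .
\end{equation}
Since $C\ge0$, and $C=0$ on $[m,\infty)$, the cost $C$ is nonincreasing.

\subsection{Proofs for Lemma~\ref{lem:ladder} and Theorems~\ref{thm:value}
and~\ref{thm:structure}}\label{sub:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Let $c=1-R^*/L$.

\emph{Parts (i) and (ii).} Consider any continuous nondecreasing solution of
\eqref{eq:ladder}, on an initial interval where it is below $1$. Differentiating gives
the equality in \eqref{eq:speed}. Since $y$ is nondecreasing,
\[
L\,y(s-L)\le q(s)=R(q(s))\,y(s).
\]
This and $y(s)\ge1$ give the two inequalities. For $s\le L$ we have $P(q)q'=1$, which
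gives~(ii).

\emph{Uniqueness.} Suppose that two such solutions $q,\tilde q$ agree on $[0,s_0]$, with
$q_0=q(s_0)<1$. Choose $q_1\in(q_0,1)$ with $Y(q_1)-Y(q_0+)\le c/2$. Choose
$s_1\in(s_0,s_0+L]$ so that both solutions stay below $q_1$ until time $s_1$. Let
$\Delta$ be the maximum of $|q-\tilde q|$ on $[s_0,s_1]$.

Both solutions have speed at least $c$. Hence, for any threshold $\theta$, the set of
times in $[s_0,s_1]$ at which exactly one of $Y(q)$ and $Y(\tilde q)$ exceeds $\theta$
has length at most $\Delta/c$. The delayed terms $y(s-L)$ agree on this interval.
Integrating over $\theta$,
\[
\Delta\le\int_{s_0}^{s_1}|Y(q)-Y(\tilde q)|\dd s
\le\frac{\Delta}{c}\big(Y(q_1)-Y(q_0+)\big)\le\frac\Delta2 .
\]
So $\Delta=0$, and the solutions cannot separate before they reach $1$.

\emph{Existence.} Fix $\bar q<1$ and replace $Y(q)$ by $Y(\min\{q,\bar q\})$. Iterate
the right side of \eqref{eq:ladder} on $[0,\infty)$, starting from the zero function.
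The iterates are bounded, uniformly Lipschitz and nondecreasing in $s$, and they
increase from one iteration to the next. As $Y$ is left-continuous, their limit solves
the truncated equation. It solves \eqref{eq:ladder} until it reaches $\bar q$, which
happens by time $1/c$. By uniqueness these solutions are consistent. Letting
$\bar q\uparrow1$ gives a ladder.

\emph{Part (iii).} We have $P_j\to P$ at the continuity points of $P$ in $(0,1)$. Hence
the ladders $q_j$ are uniformly Lipschitz while they are below any fixed $\bar q<1$.
Since they are monotone and at most $1$, they are equicontinuous. For large $j$, their
speeds are at least $c/2$ and their lengths are at most $2/c$.

Take a subsequence along which the ladders and their lengths converge, to $\hat q$ and
$\hat S$. Then $\hat q$ increases strictly to $1$ on $[0,\hat S]$. So $\hat q(s)$ is a
continuity point of $P$ for almost every $s<\hat S$, and there
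$Y_j(q_j(s))\to Y(\hat q(s))$. Bounded convergence shows that $\hat q$ satisfies
\eqref{eq:ladder} for $s<\hat S$, and the case $s=\hat S$ follows by taking limits. By
uniqueness, $\hat q=q$. Bounded convergence also gives convergence of the costs.
\end{proof}

We need one more fact: the ladder approaches the peak of the revenue curve slowly.

\begin{lemma}[Slow approach]\label{lem:slow}
Let $q^*$ maximize $R$. Let $Y^*=Y(q^*)$, and let $s^*$ be the time with $q(s^*)=q^*$.
For $0\le s\le s^*$,
\begin{equation}\label{eq:slow}
0\le\tfrac L2\big(Y^*-y(s-\tfrac L2)\big)\le q^*-q(s)+(L-R^*)Y^* .
\end{equation}
Suppose further that $P(q)>P(q^*)$ for all $q<q^*$, and let $L\downarrow R^*$ along any
sequence. If times $s_L\le s^*$ satisfy $q(s_L)\to q^*$, then $q(s_L-kL/2)\to q^*$ for
every fixed integer $k\ge0$. Moreover, $C(L)\to\infty$.
\end{lemma}

\begin{proof}
Since $y$ is nondecreasing, $q(s)\le\frac L2y(s-\frac L2)+\frac L2Y^*$. Subtracting this
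from $q^*=R^*Y^*$ gives \eqref{eq:slow}. If $q(s_L)\to q^*$, then \eqref{eq:slow} gives
$y(s_L-L/2)\to Y^*$. So $s_L-L/2$ is eventually nonnegative, and the assumption on $P$
gives $q(s_L-L/2)\to q^*$. Now iterate. Taking $s_L=s^*$, for every $k>2$ we obtain
\begin{equation}\label{eq:Clower}
C(L)\ge\int_{s^*-kL/2}^{s^*-L}y\ \ge\ (k-2)\,\tfrac L2\,y(s^*-kL/2).
\end{equation}
The right side tends to $(k-2)q^*/2$, and $k$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
\emph{Existence of $L$.} Let $L_j\in(R^*,m)$ tend to $L\in(R^*,m]$. By
Lemma~\ref{lem:ladder}(iii), the thresholds $h_j,r_j$ converge, and the maps $w_j,b_j$
converge on the interiors of the limiting domains. For large $j$ the gaps $w_j(z)-z$ are
all at least some $g>0$. Then $0\le\xi_j'\le\xi_j/g$, so the functions $\xi_j$ are
uniformly bounded and uniformly Lipschitz.

If $L<m$, every subsequential limit of $\xi_j$ solves \eqref{eq:xi} by bounded
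convergence. So $D$ is continuous on $(R^*,m)$. If $L=m$, then $h_j\to a$ and $r_j\to1$,
so $D(L_j)\to1/(1-a)$. At the other end, \eqref{eq:subgrad} with $L'=m$ gives
$D(L)\ge C(L)/(m-L)$. This tends to infinity as $L\downarrow R^*$, by
Lemma~\ref{lem:slow}. Hence some $L$ satisfies $D(L)=1/\eps$. By
Propositions~\ref{prop:upper} and~\ref{prop:construct}, its ladder mechanism is optimal
and has the stated properties.

\emph{Uniqueness of the mechanism.} Let $(\tilde x,\tilde t)$ be optimal, with utility
$\tilde u(z)=z\tilde x(z)-\tilde t(z)$. We recover a truthful mechanism from it through
the convex function
\[
U(z)=\sup_{z'}\{z\tilde x(z')-\tilde t(z')\}\ \le\ \tilde u(z)+\eps .
\]
Conditions (a)--(c) of Proposition~\ref{prop:upper} hold outside a null set of times.
Remove this set together with its translates by multiples of $L$. Let $G$ be the set of
values $v(s)$ at the remaining times. Then $G$ is dense in $[a,1]$ and closed under $w$
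and $b$. It has probability one because $q$ is absolutely continuous.

By (b), every $z\in G\cap[a,h]$ satisfies
\begin{equation}\label{eq:tight}
\tilde u(z)+(w(z)-z)\tilde x(z)=\tilde u(w(z))+\eps=U(w(z)).
\end{equation}
In particular, $\tilde x(z)$ is a subgradient of $U$ at $w(z)$, and $U\ge\eps$ on
$G\cap[r,1]$. By (c), $\tilde u=0$ and $U\le\eps$ on $G\cap[a,r]$. Put
$\hat u=(U-\eps)^+$. Then $\hat u=\tilde u$ on $G$. By continuity, $\hat u=0$ on $[a,r]$
and $\hat u=U-\eps$ on $[r,1]$.

By \eqref{eq:tight}, $\tilde x$ agrees on $G\cap[a,h]$ with the continuous function
\[
\hat x(z)=\frac{\hat u(w(z))-\hat u(z)+\eps}{w(z)-z}.
\]
So the continuous function $\hat x\circ b$ is a subgradient of $U$ on a dense subset of
$[r,1]$. Therefore $\hat u$ is $C^1$ on $[r,1]$ with derivative $\hat x\circ b$, and
$\hat x$ is monotone. The quantity \eqref{eq:B}, formed from $\hat u$ and $\hat x$, is
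identically $\eps$. The computation \eqref{eq:dB} now shows that $\hat x/\eps$ solves
\eqref{eq:xi}. Hence $\hat x=x$ on $[a,h]$ and $\hat u=u$ on $[a,1]$. Together with (a),
this gives $(\tilde x,\tilde t)=(x,t)$ on $G$.

\emph{Uniqueness of $L$.} By property (1), the optimal allocation determines $h$, and
$h$ determines $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Proposition~\ref{prop:upper} gives the upper bound. For the lower bound we smooth $F$.
Let $Z_j$ be uniform on $[1-1/j,1]$ and independent of $V$. Let $F_j$ be the mixture
that draws $Z_jV$ with probability $1-1/j$, and a uniform point of $[0,1]$ otherwise.
Then $F_j$ is diffuse, $F_j\to F$ weakly, and
\[
(1-1/j)^2R^*\le R^*(F_j)\le R^*+1/j .
\]
For $F_j$ there is an $\eps$-feasible mechanism with a nondecreasing payment rule
$t_j:[0,1]\to[0,1]$ that earns $L_j+\eps C_j(L_j)$, for some $L_j\in(R^*(F_j),1]$. If
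$\eps<1$, it is the ladder mechanism. If $\eps\ge1$, it extracts the full surplus, and
$L_j$ is the mean of $F_j$. Since $t_j$ is monotone,
\[
\Rev(\eps)\ge\E[t_j(V)]\ge L_j+\eps C_j(L_j)-1/j .
\]
Pass to a subsequence with $L_j\to L_0\ge R^*$, and fix $L>L_0$. Each $C_j$ is
nonincreasing, so $C_j(L_j)\ge C_j(L)$ for large $j$. By Lemma~\ref{lem:ladder}(iii),
$C_j(L)\to C(L)$. Thus
\[
\Rev(\eps)\ge L+\eps C(L)-(L-L_0).
\]
Letting $L\downarrow L_0$ completes the proof.
\end{proof}

\section{The Sharp Revenue Gain for Small Budgets}\label{sec:gain}

We now estimate the formula of Theorem~\ref{thm:value} in terms of the revenue curve
alone. Section~\ref{sub:gainresults} gives the results and their consequences, and
Section~\ref{sub:gainproof} gives the main proof.

\subsection{Bounds in Terms of the Revenue Curve}\label{sub:gainresults}

For $\lambda>0$ and $L=R^*+\lambda$, define
\[
I(\lambda)=\int_0^1\frac{R(q)}{L-R(q)}\dd q=L\int_0^1\frac{\dd q}{L-R(q)}-1 .
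\]

\begin{definition}[Smooth peak]
The revenue curve has a \emph{smooth peak} if it has a unique maximizer $q^*$, this
maximizer lies in $(0,1)$, and for every $\eta>0$ the function $R$ is $\eta$-Lipschitz
on some neighborhood of $q^*$.
\end{definition}

The last condition holds whenever $R$ is continuously differentiable near $q^*$.

\begin{theorem}[Revenue gain]\label{thm:gain}
\leavevmode
\begin{enumerate}
\item[(i)] For every $F$ and every $\eps>0$, we have
$\Gain(\eps)\le\inf_{\lambda>0}\{\lambda+\eps I(\lambda)\}$.
\item[(ii)] If $R$ has a smooth peak, then as $\eps\to0$,
\[
\Gain(\eps)=(1+o(1))\inf_{\lambda>0}\Big\{\lambda+\frac\eps2I(\lambda)\Big\}.
\]
\item[(iii)] If $F$ has a bounded density, then $\Gain(\eps)=\Omega(\eps\log(1/\eps))$
as $\eps\to0$.
\end{enumerate}
\end{theorem}

Let $F$ have a density $f$, and put $\rho(v)=v(1-F(v))$. Following \citet{BBC}, we say
that $\rho$ has \emph{local $\alpha$-power envelopes} if it has a unique maximizer $p$,
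which is interior, and there are $\kappa_1,\kappa_2>0$ such that
\[
\kappa_1|v-p|^\alpha\le(p-v)\rho'(v)\le\kappa_2|v-p|^\alpha\qquad\text{near }p .
\]
The first claim below is their conjecture. Their upper bound also assumes that $f$ has
bounded variation and that $|\rho'|$ is bounded away from zero outside a neighborhood of
$p$. We need neither assumption.

\begin{corollary}[Power peaks]\label{cor:power}
If $\rho$ has local $\alpha$-power envelopes with $\alpha>1$, then
$\Gain(\eps)=\Theta(\eps^{\alpha/(2\alpha-1)})$. If moreover
$\rho(p)-\rho(v)\sim\kappa|v-p|^\alpha$ as $v\to p$, then
\[
\Gain(\eps)\sim\frac{2\alpha-1}{\alpha-1}
\Big(\frac{\alpha-1}{\alpha}K\eps\Big)^{\frac{\alpha}{2\alpha-1}},
\qquad
K=\frac{\pi\,(1-F(p))^2}{\alpha\,\kappa^{1/\alpha}\sin(\pi/\alpha)} .
\]
For uniform values on $[0,1]$, this is $3(\pi\eps/16)^{2/3}$.
\end{corollary}

\begin{proof}
Let $q^*=1-F(p)$. As $v\to p$ we have $\rho'(v)\to0$, and so
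\[
f(v)=\frac{1-F(v)-\rho'(v)}{v}\to\frac{q^*}{p}>0 .
\]
Thus $P$ is bi-Lipschitz near $q^*$, and $R$ has a smooth peak. Quantiles away from
$q^*$ contribute $O(1)$ to $I(\lambda)$. Near $q^*$, substitute $q=1-F(v)$. This gives
$I(\lambda)=\Theta(\lambda^{-\beta})$ with $\beta=(\alpha-1)/\alpha$. Under the
additional assumption, since $R^*q^*/p=(q^*)^2$,
\[
\tfrac12I(\lambda)\sim(q^*)^2\int_0^\infty\frac{\dd z}{\lambda+\kappa z^\alpha}
=K\lambda^{-\beta}.
\]
The minimum of $\lambda+\eps K\lambda^{-\beta}$ is
$(1+1/\beta)(\beta K\eps)^{1/(1+\beta)}$. Now apply Theorem~\ref{thm:gain}(ii).
\end{proof}

\begin{corollary}[Kinks]\label{cor:kink}
Suppose that $F$ has a bounded density, and that $R^*-R(q)\ge\kappa|q-q^*|$ for some
$\kappa>0$ and all $q$. Then $\Gain(\eps)=\Theta(\eps\log(1/\eps))$.
\end{corollary}

\begin{proof}
Here $I(\lambda)=O(\log(1/\lambda))$. Apply Theorem~\ref{thm:gain}(i) with
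$\lambda=\eps$, and Theorem~\ref{thm:gain}(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}\label{sub:gainproof}

By Theorem~\ref{thm:value},
\begin{equation}\label{eq:gain}
\Gain(\eps)=\inf_{\lambda>0}\{\lambda+\eps C(R^*+\lambda)\}.
\end{equation}

\begin{proof}[Proof of Statement (i)]
By \eqref{eq:speed},
\begin{equation}\label{eq:ybound}
y(s)\le\frac{L\,q'(s)}{L-R(q(s))}.
\end{equation}
Integrating over $[0,S]$ gives $C(L)+1\le I(\lambda)+1$.
\end{proof}

\begin{proof}[Proof of Statement (ii)]
It suffices to show that $C(R^*+\lambda)\sim I(\lambda)/2$ as $\lambda\to0$. Indeed,
both infima tend to zero with $\eps$, so only small $\lambda$ matter. Note that
$I(\lambda)\to\infty$, because $R$ is Lipschitz near $q^*$.

\emph{Step 1: localization.} Measure time in steps, $\tau=s/L$, and write $q(\tau)$ for
the ladder in this unit. Put
\[
\delta(q)=LY(q)-q=\frac{q\,(L-R(q))}{R(q)}>0 .
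\]
For $\tau\ge1$, equation \eqref{eq:ladder} reads
$q(\tau)=\int_{\tau-1}^\tau(q+\delta(q))$. Integration by parts turns this into
\begin{equation}\label{eq:window}
\int_{\tau-1}^{\tau}(\sigma-\tau+1)\,q'(\sigma)\dd\sigma
=\int_{\tau-1}^{\tau}\delta(q(\sigma))\dd\sigma .
\end{equation}
Fix $\eta\in(0,1/120)$. Near $q^*$ we have $\delta'=(L-R)/R-qLR'/R^2$ almost everywhere.
So there is a closed interval $J\subset(0,1)$ centered at $q^*$ such that, for all small
$\lambda$, the function $\delta$ is $\eta$-Lipschitz on $J$, and $|Y/Y^*-1|\le\eta$ on
$J$. Let $\tau_-$ and $\tau_+$ be the times at which the ladder enters and leaves $J$.
Below, $O(\eta)$ hides an absolute constant, and $O_J(1)$ denotes a quantity that stays
bounded as $\lambda\to0$ with $J$ fixed.

The function $P=R/q$ is strictly decreasing near $q^*$, so Lemma~\ref{lem:slow} applies.
It gives
\begin{equation}\label{eq:entry}
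\limsup_{\lambda\to0}q(\tau_-+2)<q^* .
\end{equation}
Otherwise, along a sequence, the quantile at time $\min\{\tau_-+2,s^*/L\}$ would tend to
$q^*$. The quantile two steps earlier would then tend to $q^*$ too, although it is at
most $\min J$.

\emph{Step 2: $\delta$ varies little during one step.} Let $d(\tau)=q(\tau)-q(\tau-1)$.
For almost every $\sigma\in[\tau_-+1,\tau_+]$,
\[
q'(\sigma)=d(\sigma)+\delta(q(\sigma))-\delta(q(\sigma-1))
\in\big[\tfrac12d(\sigma),\,2d(\sigma)\big].
\]
Hence $d'\le q'\le2d$ there. Fix $\tau\in[\tau_-+2,\tau_+]$. For
$\sigma\in[\tau-1,\tau]$, Gr\"onwall's inequality gives $d(\sigma)\ge e^{-2}d(\tau)$,
and so $q'(\sigma)\ge d(\tau)/15$. Substituting into \eqref{eq:window},
\[
\frac{d(\tau)}{30}\le\delta(q(\tau))+\eta\,d(\tau),
\qquad\text{so}\qquad d(\tau)\le60\,\delta(q(\tau)).
\]
Therefore $|\delta(q(\sigma))/\delta(q(\tau))-1|\le60\eta$ for all
$\sigma\in[\tau-1,\tau]$.

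\emph{Step 3: counting steps.} Let $\psi=q'/\delta(q)$. Step 2 and \eqref{eq:window}
give
\[
\int_{\tau-1}^\tau(\sigma-\tau+1)\,\psi(\sigma)\dd\sigma=1+O(\eta),
\qquad
\int_{\tau-1}^\tau\psi(\sigma)\dd\sigma\le120 .
\]
Integrate the first relation over $\tau\in[\tau_-+2,\tau_+]$. Each
$\sigma\in[\tau_-+2,\tau_+-1]$ receives total weight $1/2$. By the second relation, the
unit intervals at the two ends contribute a bounded amount. By \eqref{eq:entry}, the
quantiles of $J$ below $q(\tau_-+2)$ contribute $O_J(1)$ to $\int_J\mathrm dq/\delta$.
Thus
\[
\tau_+-\tau_-=\frac{1+O(\eta)}2\int_J\frac{\dd q}{\delta(q)}+O_J(1).
\]
Outside $J$, the function $R$ is bounded away from $R^*$. So by \eqref{eq:ybound}, the
times outside $J$ contribute $O_J(1)$ to $\int_0^Sy$. The times inside $J$ contribute
$(1+O(\eta))LY^*(\tau_+-\tau_-)$. Since $Y/\delta=1/(L-R)$, we conclude that
\[
C(L)=(1+O(\eta))\,\frac L2\int_J\frac{\dd q}{L-R(q)}+O_J(1)
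=(1+O(\eta))\,\frac{I(\lambda)}2+O_J(1).
\]
Let $\lambda\to0$, and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Statement (iii)]
Let $\bar f$ bound the density, and use the notation of Lemma~\ref{lem:slow}. For
$q\le q^*$, since $P\le1$,
\[
q^*-q\le\bar f\,(P(q)-P(q^*))\le\bar f\,(Y^*-Y(q)).
\]
Put $e_0=0$ and $e_k=Y^*-y(s^*-kL/2)$ for $k\ge1$. As long as $e_k<Y^*$, the time
$s^*-kL/2$ is nonnegative, and \eqref{eq:slow} gives
\[
e_{k+1}\le\frac2{R^*}\big(\bar fe_k+\lambda Y^*\big).
\]
Thus $e_k\le M^k\lambda$ over this range, where $M>1$ depends only on $F$. So
$e_k\le Y^*/2$ for some $k=\Omega(\log(1/\lambda))$. Inequality \eqref{eq:Clower} then
gives $C(R^*+\lambda)=\Omega(\log(1/\lambda))$ as $\lambda\to0$. In \eqref{eq:gain},
either $\lambda\ge\sqrt\eps$, or the second term is $\Omega(\eps\log(1/\eps))$. The
claim follows in both cases.
\end{proof}

\begin{thebibliography}{99}

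\bibitem[Balcan et~al.(2005)]{BBHM}
M.-F. Balcan, A. Blum, J.~D. Hartline, and Y. Mansour.
Mechanism design via machine learning. In \emph{FOCS}, 2005.

\bibitem[Balseiro et~al.(2024)]{BBC}
S.~R. Balseiro, O. Besbes, and F. Castro.
Mechanism design under approximate incentive compatibility.
\emph{Operations Research}, 72(1):355--372, 2024. arXiv:2103.03403.

\bibitem[Bergemann et~al.(2015)]{BBM}
D. Bergemann, B. Brooks, and S. Morris.
The limits of price discrimination.
\emph{American Economic Review}, 105(3):921--957, 2015.

\bibitem[Bressan(1988)]{B}
A. Bressan.
Unique solutions for a class of discontinuous differential equations.
\emph{Proceedings of the American Mathematical Society}, 104(3):772--778, 1988.

\bibitem[Cai et~al.(2016)]{CDW}
Y. Cai, N.~R. Devanur, and S.~M. Weinberg.
A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.

\bibitem[Cai et~al.(2021)]{COVZ}
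Y. Cai, A. Oikonomou, G. Velegkas, and M. Zhao.
An efficient $\varepsilon$-BIC to BIC transformation and its application to black-box
reduction in revenue maximization. In \emph{SODA}, 2021.

\bibitem[Daskalakis and Weinberg(2012)]{DW}
C. Daskalakis and S.~M. Weinberg.
Symmetries and optimal multi-dimensional mechanism design. In \emph{EC}, 2012.

\bibitem[D\"utting et~al.(2019)]{DFNPR}
P. D\"utting, Z. Feng, H. Narasimhan, D.~C. Parkes, and S.~S. Ravindranath.
Optimal auctions through deep learning. In \emph{ICML}, 2019.

\bibitem[Feng and Tang(2025)]{FT}
Y. Feng and W. Tang.
Persuasive calibration. arXiv preprint, April 2025.

\bibitem[Gonczarowski and Weinberg(2021)]{GW}
Y.~A. Gonczarowski and S.~M. Weinberg.
The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization.
\emph{Journal of the ACM}, 68(3):1--28, 2021.

\bibitem[Myerson(1981)]{M}
R.~B. Myerson.
Optimal auction design.
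\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Riley and Zeckhauser(1983)]{RZ}
J. Riley and R. Zeckhauser.
Optimal selling strategies: When to haggle, when to hold firm.
\emph{Quarterly Journal of Economics}, 98(2):267--289, 1983.

\bibitem[Rubinstein and Weinberg(2015)]{RW}
A. Rubinstein and S.~M. Weinberg.
Simple mechanisms for a subadditive buyer and applications to revenue monotonicity.
In \emph{EC}, 2015.

\end{thebibliography}

\end{document}
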